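# Distributed Maximum Correntropy Learning with the Best Possible Split: Exact Rates under Source and Capacity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study divide-and-conquer kernel gradient descent for the Maximum Correntropy Criterion (MCC) when the sample may be split by any rule based on the inputs. Under the usual source and capacity conditions, we determine, with no logarithmic gap, the largest number of machines and the smallest scaling parameter that preserve the minimax rate. A polynomial-time splitting rule attains both limits, and matching lower bounds hold for every splitting rule. The machine limit has four regimes in the regularity $r$ and the capacity exponent $s$. Uniform splitting attains it if $r\le1$ or $s=1$, and misses it by a power of the sample size if $r\ge3/2$ and $s<1$.

**Keywords:** correntropy; distributed method; splitting rule; effective dimension; lower bound

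## 1. Introduction

A divide-and-conquer method splits $N$ examples among $m$ machines, trains one estimator on each machine, and averages the results. Its theory asks how large $m$ can be before accuracy is lost. Answers are available for kernel ridge regression [2,3], spectral algorithms [4,6] and gradient descent [5,6]. In all of these works the split is uniformly random.

MCC is a robust substitute for least squares [8,9]. It uses the non-convex loss
$$\phi_\sigma(u)=\sigma^2\big(1-e^{-u^2/(2\sigma^2)}\big),$$
where $\sigma>0$ is a scaling parameter. Xie, Hu, Wang and Wang [1] proved that distributed gradient descent for MCC attains the minimax rate if $m$ is small enough and $\sigma$ is large enough. Meng et al. [7] relaxed both conditions. The analysis of other splitting mechanisms was left open in [1]. We find the optimal conditions over all mechanisms based on the inputs, keeping the local algorithm and the plain average unchanged.

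Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$ with $K(x,x)\le1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$.

**Definition 1.** *For a sample $D'$ and step sizes $\eta_t=\eta t^{-\theta}$, with $0<\eta\le1$ and $0\le\theta<1$, set $f_{1,D'}=0$ and*
$$f_{t+1,D'}=f_{t,D'}-\frac{\eta_t}{|D'|}\sum_{(x,y)\in D'}\phi_\sigma'\big(f_{t,D'}(x)-y\big)K_x.\tag{1}$$

Given $D=\{(x_i,y_i)\}_{i=1}^N$ with $N=mn$, the distributed algorithm has three steps.

1. A *splitting rule* divides $D$ into sets $D_1,\dots,D_m$ of size $n$. It may use the inputs, the kernel and independent randomness, but not the outputs.
2. Machine $j$ runs $T$ steps of (1) on $D_j$.
3. The output is $\bar f_{T+1,D}=\frac1m\sum_jf_{T+1,D_j}$.

Our rule uses the Gram–Schmidt walk [11], whose guarantee is recalled in Section 4.2.

**Definition 2** (balanced split). *Start from $I=\{1,\dots,N\}$. An index set $I$ of size $kn$ with $k\ge2$ is bisected as follows, where $\gamma_I=\lfloor k/2\rfloor/k$.*

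- *If $|I|>n^2$, put each index in a set $J$ independently with probability $\gamma_I$.*
- *If $|I|\le n^2$, run the Gram–Schmidt walk from the point $(2\gamma_I-1)_{i\in I}$ on vectors with Gram matrix $\frac13\big(1+\mathbf 1_{i=i'}+K(x_i,x_{i'})^2\big)$. Let $J$ consist of the indices with sign $+1$.*

*Add or delete uniformly chosen indices until $|J|=\gamma_I|I|$. Repeat on $J$ and $I\setminus J$ until all sets have size $n$.*

The rule has no tuning parameter. If the first option is used at every step, the result is the uniform split, by symmetry.

## 2. Assumptions and Main Results

The examples are drawn independently from a distribution $\rho$ with input marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. We assume $|y|\le M$. For functions, $\|\cdot\|$ denotes the $L^2_{\rho_{\mathcal X}}$ norm. Let $Lf=\int f(x)K_x\,d\rho_{\mathcal X}$. As in [1], we assume
$$f_\rho=L^rh_\rho,\qquad\|h_\rho\|\le R,\qquad r>\tfrac12,\tag{2}$$
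$$\mathcal N(\mu):=\operatorname{Tr}\big((L+\mu)^{-1}L\big)\le C_0\mu^{-s}\quad\text{for all }\mu>0,\qquad0<s\le1.\tag{3}$$
Fix $M,R>0$ and $C_0\ge3$. Let $\mathcal P$ be the class of all problems $(\mathcal X,K,\rho)$ with these properties. Throughout,
$$\varepsilon=N^{-\frac1{2r+s}},\qquad T=\big\lceil\varepsilon^{-1/(1-\theta)}\big\rceil .$$
Thus $T$ is the stopping time of [1], and $\varepsilon^r$ is the minimax rate [10]. The cost of splitting turns out to be
$$\Psi(n)=\begin{cases}n^{-r},&\frac12<r\le1,\\ n^{-(r+s-rs)},&1<r\le\frac32,\\ n^{s-2}\,(n^{s-1}+\varepsilon)^{-1/2},&r>\frac32.\end{cases}$$

**Theorem 1.** *Fix $\kappa>1/4$. Take any problem in $\mathcal P$, any divisor $m$ of $N$, and any $\sigma\ge\varepsilon^{-\kappa}$. For the balanced split and $0<\delta<1$, with confidence at least $1-\delta$,*
$$\|\bar f_{T+1,D}-f_\rho\|\le\tilde C\Big\{\varepsilon^r+\Psi(n)+\Big(1+\frac1{n\varepsilon}\Big)^{1/2}\sigma^{-2}\Big\}\Big(\log\frac{12}\delta\Big)^4 .$$
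*For the uniform split the same bound holds with $n^{-\min\{r,1\}}$ in place of $\Psi(n)$. The constant $\tilde C$ depends only on $r,s,R,C_0,M,\eta,\theta,\kappa$.*

For a given splitting rule, write $\mathcal E=\sup_{\mathcal P}\mathbb E\|\bar f_{T+1,D}-f_\rho\|$.

**Theorem 2.** *There are $c>0$ and $N_0$, depending only on $r,s,R,M,\eta,\theta$, such that the following hold for $N\ge N_0$ and $\sigma\ge1$.*

*(a) If $r\le3/2$ or $n\ge1/\varepsilon$, every splitting rule satisfies*
$$\mathcal E\ge c\,\{\varepsilon^r+\Psi(n)+\sigma^{-2}\}.$$
*In the remaining case this holds with $n^{-(r+s-rs)}$ in place of $\Psi(n)$.*

*(b) If $n\ge1/\varepsilon$, the uniform split also satisfies $\mathcal E\ge c\,\varepsilon^{(1-s)/2}/n$.*

Together, the theorems give the exact order of the error and the exact conditions for the minimax rate.

**Corollary 1.** *If $N$ is large, $n\ge1/\varepsilon$ and $\sigma\ge\varepsilon^{-\kappa}$, then the infimum of $\mathcal E$ over all splitting rules is of order $\varepsilon^r+\Psi(n)+\sigma^{-2}$.*

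**Corollary 2.** *Let*
$$a=\begin{cases}1,&\frac12<r\le1,\\[2pt] \dfrac r{r+s-rs},&1<r\le\frac32,\\[8pt] \min\Big\{\dfrac{2r}{3-s},\dfrac{2r+1}{4-2s}\Big\},&r>\frac32.\end{cases}$$
*Let $m$ and $\sigma\ge1$ depend on $N$. Some splitting rule achieves $\mathcal E=O(N^{-\frac r{2r+s}})$ if and only if*
$$m=O\big(N^{1-\frac a{2r+s}}\big)\qquad\text{and}\qquad\sigma^{-2}=O\big(N^{-\frac r{2r+s}}\big).\tag{4}$$
*Under (4) the balanced split achieves this rate. Moreover, $N^{\frac r{2r+s}-\epsilon}\|\bar f_{T+1,D}-f_\rho\|\to0$ almost surely for every $\epsilon>0$.*

**Remark 1.** The examples behind the lower bound $\Psi(n)$ are noiseless. Their analysis uses only two facts: each machine holds at most $n$ examples, and the average of the local empirical measures has expectation $\rho_{\mathcal X}$. Up to an additive $O(\sigma^{-2})$, this bound therefore also applies to rules that see the outputs, to uneven splits with weights $|D_j|/N$, and to overlapping subsamples that use every example equally often.

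## 3. Discussion and Conclusions

Theorem 1 of [1] bounds the error of the uniform split by a multiple of $(\varepsilon^r+\varepsilon^{-5/2}\sigma^{-2})\log^4(12/\delta)$, provided that
$$m\le N^{\frac{r-1/2}{2r+s}}(\log N)^{-5}.$$
The uniform case of our Theorem 1 implies this. Indeed, one can take $\kappa=1/2$, and for smaller $\sigma$ the bound of [1] follows from (12) below.

The strongest earlier results we know for this algorithm are those of Meng et al. [7]. For MCC they require $\sigma\ge N^{(r+2)/(4r+2s)}$. Up to logarithms, they allow $m\le N^{b/(2r+s)}$, where $b=r+(s-1)/2$ in probability. In expectation, $b$ equals $2r-1+s/2$, $2r-1$ and $\max\{2,r+(s-1)/2\}$ in the three ranges of $r$ above. Both conditions in (4) are weaker by a power of $N$, for all $r$ and $s$. For least squares with $r\le1$, Lin and Cevher [6] obtained, in expectation, every exponent of $m$ below the one in (4). Lower bounds on the number of machines for smoothing splines and Gaussian kernels appear in [17].

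The main novelty is the range $r>1$. If $r\ge3/2$, Theorem 2 shows that the uniform split needs
$$m=O\big(N^{\frac12+\frac1{4r+2s}}\big).$$
For $s<1$ we have $a\le\frac{2r}{3-s}<r-\frac{1-s}2$, so no analysis of uniform splitting can reach (4). The table gives the exponents of $N$ for $r=3$ and $s=1/4$.

| | largest $m$ | smallest $\sigma$ |
|---|---|---|
| Xie et al. [1] | 0.40 | 0.44 |
| Meng et al. [7] | 0.42 | 0.40 |
| Necessary for the uniform split | at most 0.58 | at least 0.24 |
| Balanced split, optimal over all rules | 0.68 | 0.24 |

The capacity limits what any split can gain. As $r\to\infty$, the optimal exponent of $m$ tends to $(3-2s)/(4-2s)$. If $s=1$ or $r\le1$, the uniform split is already optimal.

Several ingredients come from earlier work.

- Appending coordinate vectors in the Gram–Schmidt walk is the idea of Harshaw et al. [12].
- Recursive kernel halving is due to Dwivedi and Mackey [13], and squared kernels were used to thin regression data in [14]. Low-rank bounds for thinning appear in [15]. These works select a single subsample.
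- The second-order resolvent expansion follows [3,4].
- Treating robust gradient descent as perturbed least squares follows [1,9].

Some questions remain. Our lower bounds concern the stopping time of [1] and are worst-case over $\mathcal P$, with kernels that depend on $N$. A particular kernel may allow more machines. Also, the walk runs in polynomial time on groups of at most $n^2$ inputs, but it may cost more than training, so we do not claim a saving in total time. Finally, as in [1], the outputs are bounded and $T$ depends on $r$ and $s$.

## 4. Proofs of Main Results

Constants in $C$, $\lesssim$ and $\asymp$ depend only on the parameters listed in the theorems. We take $N$ large. Put
$$\tau_k^t=\sum_{i=k}^t\eta_i,\qquad\tau=\tau_1^T,\qquad\lambda=1/\tau\asymp\varepsilon,\qquad\ell=\log\frac{12}\delta,\qquad\Lambda=\ell+\log N.$$
An event is called *likely* if it has probability at least $1-e^{-\ell}$. We write $|Y|_p=(\mathbb E|Y|^p)^{1/p}$. By Markov's inequality, $|Y|\le e|Y|_p$ with probability at least $1-e^{-p}$.

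For an index set $I$, let $L_I=|I|^{-1}\sum_{i\in I}K_{x_i}\otimes K_{x_i}$. Write $L_D$ and $L_j$ for the operators of $D$ and $D_j$, and set
$$A_0=L+\lambda,\qquad A=L_D+\lambda,\qquad A_j=L_j+\lambda .$$
Recall that $\|f\|=\|L^{1/2}f\|_K$ on $\mathcal H_K$. By (2), $f_\rho=L^{r-1/2}g_\rho$ with $\|g_\rho\|_K\le R$.

### 4.1. Preliminaries

We use the following bounds from [1, Lemma 1]; see also [3,4]. Let $\mathcal A=(N\sqrt\lambda)^{-1}+\sqrt{\mathcal N(\lambda)/N}$. Each of
$$\mathcal C:=\|A_0^{-1/2}(L-L_D)\|\le2\mathcal A\log\tfrac2{\delta'},\qquad\mathcal B:=\|A^{-1}A_0\|\le\frac{8\mathcal A^2}\lambda\log^2\tfrac2{\delta'}+2$$
holds with probability at least $1-\delta'$. Since $\mathcal A\lesssim\lambda^r$, on two likely events we have
$$\mathcal C\lesssim\ell\lambda^r,\qquad\mathcal B\lesssim1+\ell^2\lambda^{2r-1}.\tag{5}$$
The Cordes inequality gives $A_0\preceq\mathcal BA$.

Let $P_\mu$ be the spectral projection of $L$ onto eigenvalues above $\mu$, and define
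$$\mathcal D(\mu)=\operatorname{rank}P_\mu+\frac1{N\mu}\sum_i\|(1-P_\mu)K_{x_i}\|_K^2 .$$
Splitting the trace along $P_\lambda$ gives $\operatorname{Tr}(A^{-1}L_D)\le\mathcal D(\lambda)$. Also $\mathbb E\mathcal D(\mu)\le2\mathcal N(\mu)$. By Bernstein's inequality, $\mathcal D(\mu)\lesssim\mathcal N(\mu)+\ell/(N\mu)$ is likely. So on two likely events,
$$\mathcal D(\lambda)\lesssim\ell\lambda^{-s},\qquad\mathcal D(1/n)\lesssim\ell n^s.\tag{6}$$

Define the polynomials
$$\Phi_k^t(x)=\prod_{i=k}^t(1-\eta_ix),\qquad\Phi=\Phi_1^T,\qquad F(x)=\sum_{k=1}^T\eta_k\Phi_{k+1}^T(x)=\frac{1-\Phi(x)}x .$$
On $[0,1]$ we have $0\le\Phi_k^t(x)\le e^{-x\tau_k^t}$, $\Phi(x)\le\lambda/(x+\lambda)$ and $0\le F(x)\le2/(x+\lambda)$.

**Lemma 1.** *Let $\Gamma$ be the triangular contour with vertices $-\lambda$ and $-\lambda+\frac32(1\pm\frac i4)$. Then $|z-x|\ge(x+\lambda)/5$ for $z\in\Gamma$ and $x\in[0,1]$. Moreover, $\int_\Gamma|\Phi(z)||dz|\lesssim\lambda$.*

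**Proof.** We may assume $\lambda\le1/4$. The distance from $x$ to a slanted side is at least $(x+\lambda)/\sqrt{17}$. The distance to the vertical side is at least $1/4$.

Since $\eta_t\le1$, we have $|1-\eta_tz|^2\le\exp\{\eta_t(|z|^2-2\operatorname{Re}z)\}$. For $z=-\lambda+u(1\pm i/4)$ with $0\le u\le3/2$,
$$|z|^2-2\operatorname{Re}z\le\tfrac{17}{16}u^2-2u+3\lambda\le3\lambda-\tfrac25u .$$
Hence $|\Phi(z)|\le e^{3/2-u\tau/5}$. On the vertical side the bound with $u=3/2$ applies. Integration finishes the proof. □

For $\Delta=B'-B$ and $R_z=(z-B)^{-1}$, we shall use the identity
$$(z-B')^{-1}=R_z+R_z\Delta R_z+R_z\Delta(z-B')^{-1}\Delta R_z.\tag{7}$$

**Lemma 2.** *Let $(X_i)$ be a finite adapted sequence of positive operators on a space of dimension at most $N$. Let $(M_i)$ be positive and predictable, and let $H>0$. Suppose that, conditionally on the past,*
$$|\langle u,X_iu\rangle|_p\le p\langle u,M_iu\rangle,\qquad\big|\,\|X_i\|\,\big|_p\le pH$$
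*for all $u$ and all integers $p\ge1$. Then $\sum X_i\preceq2e\sum M_i+2eH\Lambda$ is likely.*

**Proof.** Conditionally on the past, Hölder's inequality gives
$$\mathbb E\langle u,X_i^pu\rangle\le\mathbb E\big[\|X_i\|^{p-1}\langle u,X_iu\rangle\big]\le p^pH^{p-1}\langle u,M_iu\rangle .$$
Take $\vartheta=1/(2eH)$ and use $p^p\le e^pp!$ to get $\mathbb Ee^{\vartheta X_i}\preceq1+2e\vartheta M_i$. Now apply, one step at a time, the inequality
$$\mathbb E\operatorname{Tr}e^{B+X}\le\operatorname{Tr}e^{B+\log\mathbb Ee^X}$$
for fixed self-adjoint $B$ and random self-adjoint $X$ [16, Corollary 3.3]. It yields $\mathbb E\operatorname{Tr}\exp\{\vartheta\sum(X_i-2eM_i)\}\le N$. Markov's inequality completes the proof. □

### 4.2. Bounds for the Dispersion of the Split

The split enters our upper bound only through
$$V=\frac1m\sum_j(L_j-L_D)^2,\qquad\alpha=\|A^{-1/2}VA^{-1/2}\|,\qquad\beta=\|V\|.$$
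Note that $\alpha\le\beta/\lambda$.

The Gram–Schmidt walk [11, Theorem 1.3] takes vectors $v_i$ of norm at most one and a point $z^0\in[-1,1]^I$. In polynomial time it returns random signs $z_i$ such that, for all $u$,
$$\mathbb E\exp\Big\langle u,\sum_i(z_i-z_i^0)v_i\Big\rangle\le e^{20\|u\|^2}.$$

**Lemma 3.** *In a bisection of $I$, put $\xi_i=\mathbf 1_{i\in J}-\gamma_I$. Condition on the inputs and on earlier bisections. For $p\ge1$ and vectors $b_i$ in a Hilbert space,*
$$\Big|\,\big\|\textstyle\sum_i\xi_ib_i\big\|^2\Big|_p\lesssim p\sum_i\|b_i\|^2.\tag{8}$$
*If the walk is used, then also, for $f,g\in\mathcal H_K$,*
$$\Big|\big(\textstyle\sum_i\xi_if(x_i)g(x_i)\big)^2\Big|_p\lesssim p\|f\|_K^2\|g\|_K^2.\tag{9}$$

**Proof.** The walk is run on $v_i=3^{-1/2}(1,\mathbf e_i,K_{x_i}\otimes K_{x_i})$, where the $\mathbf e_i$ are coordinate vectors. Test its guarantee against $(0,b,0)$ and $(0,0,f\otimes g)$. This gives (8) for scalars and (9), before the size is corrected.

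Testing against $(1,0,0)$ shows that the number $Z$ of corrected indices satisfies $|Z^2|_p\lesssim p$. The correction changes the two sums by at most $Z\max_i|b_i|$ and $Z\|f\|_K\|g\|_K$, so both bounds survive.

For independent selection, Hoeffding's inequality gives scalar (8) in the same way. The vector case follows by expanding in an orthonormal basis and using Minkowski's inequality. □

**Proposition 1.** *Let $\tilde n=\min\{n,\lambda^{-\max\{r,1\}}\}$. On (6) and three further likely events, the following hold.*

*(i) For the balanced or the uniform split, $\alpha\lesssim\ell^2/\tilde n$.*

*(ii) For the balanced split and $r>1$, $\beta\lesssim\ell\,\tilde n^{s-2}$.*

**Proof.** Condition on the inputs and work in the span of the $K_{x_i}$. Order the bisected sets so that parents precede children. Put $W_I=\sum_{i\in I}\xi_iK_{x_i}\otimes K_{x_i}$ and $J'=I\setminus J$. Then $L_J=L_I+W_I/|J|$ and $L_{J'}=L_I-W_I/|J'|$, so
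$$|J|L_J^2+|J'|L_{J'}^2-|I|L_I^2=\frac{W_I^2}{\gamma_I(1-\gamma_I)|I|}.$$
Sum over all bisected sets and use $\gamma_I\in[\frac13,\frac12]$:
$$NV=\sum_jnL_j^2-NL_D^2\preceq\frac92\sum_I\frac{W_I^2}{|I|}.\tag{10}$$
A child has at most two thirds of the size of its parent. Hence, for each $i$,
$$\sum_{I\ni i}|I|^{-1}\le\frac3{2n},\qquad\sum_{I\ni i,\ |I|>n^2}|I|^{-1}\le\frac3{n^2}.\tag{11}$$

(i) Let $h_i=\|A^{-1/2}K_{x_i}\|_K^2\le1/\lambda$, and let $h_I$ be the mean of $h_i$ over $I$. At the root, $h_I\le\mathcal D(\lambda)$. By (8) with $p=\Lambda$ and a union bound, it is likely that every child $J$ of every $I$ satisfies
$$h_J\le h_I+C\sqrt{\Lambda h_I/(\lambda|I|)}.$$
Then $\sqrt{h_J}\le\sqrt{h_I}+C\sqrt{\Lambda/(\lambda|I|)}$. Summing along a branch, we find that all $I$ satisfy
$$h_I\le H:=C\big(\mathcal D(\lambda)+\Lambda/(n\lambda)\big).$$

Let $X_I=|I|^{-1}A^{-1/2}W_I^2A^{-1/2}\,\mathbf 1_{h_I\le H}$; the indicator is predictable. Apply (8) to the vectors $(A^{-1/2}u)(x_i)K_{x_i}$ and to the Hilbert–Schmidt operators $K_{x_i}\otimes A^{-1/2}K_{x_i}$. This verifies the hypotheses of Lemma 2 with $M_I=CA^{-1/2}L_IA^{-1/2}$ and with $CH$ in place of $H$. By (11), $\sum M_I\preceq CN/n$. Thus (10) and (6) give
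$$\alpha\lesssim\frac1n+\frac{H\Lambda}N\lesssim\ell^2\Big(\frac1n+\lambda^{2r}\log N\Big)\lesssim\frac{\ell^2}{\tilde n}.$$
Here we used $\log^2N\lesssim N\lambda$ and $2r>\max\{r,1\}$.

(ii) Let $X_I=W_I^2/|I|$. By (8), $\big|\|X_I\|\big|_p\lesssim p$. For $|I|>n^2$, (8) allows $M_I=CL_I$. By (11), these operators sum to at most $CN/n^2$.

For $|I|\le n^2$, let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of the range of $P=P_{1/n}$. Then
$$\|W_Iu\|_K^2=\sum_{l=1}^d\Big(\sum_i\xi_iu(x_i)\varphi_l(x_i)\Big)^2+\Big\|\sum_i\xi_iu(x_i)(1-P)K_{x_i}\Big\|_K^2 .$$
Use (9) for the first term and (8) for the second. We may then take $M_I$ to be the scalar
$$\frac C{|I|}\Big(d+\sum_{i\in I}\|(1-P)K_{x_i}\|_K^2\Big).$$
There are fewer than $m$ bisections, so by (11) these scalars sum to at most $CN\mathcal D(1/n)/n^2$. Lemma 2, (10) and (6) give
$$\beta\lesssim\ell\big(n^{s-2}+N^{-1}\log N\big).$$
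Finally, $N^{-1}\log N\lesssim\lambda^{r(2-s)}$. □

### 4.3. Bound for the Learning Sequence

Fix a machine $j$ and write $f_t=f_{t,D_j}$. Let $Sf=(f(x_i))_{i\in D_j}$, and give $\mathbb R^n$ the norm $\|v\|_n^2=\frac1n\sum v_i^2$. Then $L_j=S^*S$ and $\|S\|\le1$.

With $G_i=\exp\{-(f_t(x_i)-y_i)^2/(2\sigma^2)\}\le1$, expanding the square in (1) gives
$$\|f_{t+1}\|_K^2\le\|f_t\|_K^2+\frac{\eta_t}n\sum_iG_i\big(y_i^2-f_t(x_i)^2\big).$$
Hence, as in [1, Theorem 2],
$$\|f_{T+1}\|_K\le M\lambda^{-1/2}.\tag{12}$$

Let $g_t$ be the least squares iterates on $D_j$, and put $d_t=d_{t,j}=f_t-g_t$. Write $\|d\|_{(j)}=\|A_j^{1/2}d\|_K$. The function $\chi(u)=u-\phi'_\sigma(u)$ satisfies
$$|\chi(u)|\le\frac{|u|^3}{2\sigma^2},\qquad|\chi'(u)|\le\frac{3u^2}{2\sigma^2}.\tag{13}$$

**Proposition 2.** *Suppose that $\sigma\ge\varepsilon^{-\kappa}$ and $\ell^4\le\sigma^2\lambda^{-1/2}$. For any splitting rule, on two likely events,*
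$$\Big(\frac1m\sum_j\|d_{T+1,j}\|_{(j)}^2\Big)^{1/2}\lesssim\ell^{3/2}\sigma^{-2}.$$

**Proof.** Condition on the inputs and the split. The noises $e_i=y_i-f_\rho(x_i)$ remain independent, centered and bounded by $2M$. The least squares residual is $u_t=Sg_t-y=-\Phi_1^{t-1}(SS^*)y$, so $\|u_t\|_n\le M$. Subtracting the two recursions gives
$$d_{t+1}=\sum_{k\le t}\eta_k\Phi_{k+1}^t(L_j)S^*\chi(u_k+Sd_k).\tag{14}$$
Spectral calculus and comparison with an integral give
$$\|A_j^{1/2}\Phi_{k+1}^t(L_j)S^*\|\lesssim\frac1{1+\tau_{k+1}^t},\qquad\sum_{k\le t}\eta_k\|A_j^{1/2}\Phi_{k+1}^t(L_j)S^*\|\le C_1\log N.\tag{15}$$

For a polynomial $h$, we have $h(SS^*)y=Sh(L_j)f_\rho+h(SS^*)e$. Each row of $h(SS^*)$ has Euclidean norm at most $\sup_{[0,1]}|h|$. Hoeffding's inequality therefore gives
$$\big|(h(SS^*)y)_i\big|_p\lesssim\sqrt p\,\sup_{[0,1]}|h|.\tag{16}$$
In particular, it is likely that all coordinates of all $u_t$, on all machines, are at most $U=C\sqrt{\ell\log N}$ in absolute value.

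*Step 1: removing $Sd_k$ from (14).* Work on this event. Put
$$Z=2C_1MU^2\sigma^{-2}\log N,\qquad\zeta=\tfrac32\sigma^{-2}\big(U+Z/\sqrt\lambda\big)^2 .$$
The assumption on $\ell$ gives
$$\zeta\lesssim\big(\ell\sigma^{-2}+\ell^2\lambda^{-1}\sigma^{-6}\big)\log^4N\le\big((\lambda\sigma^4)^{-1/8}+(\lambda\sigma^4)^{-5/4}\big)\log^4N .$$
Since $\kappa>1/4$, we have $\zeta\le(\log N)^{-3}$ for large $N$.

Suppose that $\|d_k\|_{(j)}\le Z$ for $k\le t$. Then $\|Sd_k\|_n\le Z$ and $\|d_k\|_\infty\le Z/\sqrt\lambda$. By (13),
$$\|\chi(u_k)\|_n\le MU^2\sigma^{-2},\qquad\|\chi(u_k+Sd_k)-\chi(u_k)\|_n\le\zeta Z .$$
Now (14) and (15) give $\|d_{t+1}\|_{(j)}\le Z$, so by induction this holds for all $t\le T$. Consequently, $d_{T+1}$ differs from
$$\hat d_j=\sum_{k\le T}\eta_k\Phi_{k+1}^T(L_j)S^*\chi(u_k)$$
by at most $C_1\zeta Z\log N\lesssim\ell\sigma^{-2}$ in the norm $\|\cdot\|_{(j)}$.

*Step 2: moments of $\hat d_j$.* Write
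$$\hat d_j=F(L_j)S^*\chi(u_{T+1})+\sum_{k\le T}\eta_k\Phi_{k+1}^T(L_j)S^*\big(\chi(u_k)-\chi(u_{T+1})\big).$$
Here $\|A_j^{1/2}F(L_j)S^*\|\le2$. On $[0,1]$,
$$0\le\Phi_1^{k-1}(x)-\Phi(x)\le e^{-x\tau_1^{k-1}}\min\{1,x\tau_k^T\}\le2\tau_k^T/\tau,$$
because $\tau_k^T$ or $\tau_1^{k-1}$ is at least $\tau/2$. By (13), (16) and Hölder's inequality, each coordinate satisfies
$$|\chi(u_{T+1,i})|_p\lesssim p^{3/2}\sigma^{-2},\qquad|\chi(u_{k,i})-\chi(u_{T+1,i})|_p\lesssim p^{3/2}\sigma^{-2}\,\tau_k^T/\tau .$$
For $p\ge2$, Minkowski's inequality and (15) now give
$$\big|\,\|\hat d_j\|_{(j)}\big|_p\lesssim p^{3/2}\sigma^{-2}\Big(1+\sum_k\frac{\eta_k\tau_k^T}{\tau(1+\tau_{k+1}^T)}\Big)\le2p^{3/2}\sigma^{-2}.$$
The same bound holds for the root mean square over $j$. Take $p=\ell$ and apply Markov's inequality. □

### 4.4. Error Decomposition and Estimation of Error Bounds

Let $\bar\Phi=\frac1m\sum_j\Phi(L_j)$. Then
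$$\bar f_{T+1,D}-f_\rho=-\bar\Phi f_\rho+J_1+J_2,\tag{17}$$
where
$$J_1=\frac1N\sum_j\sum_{i\in D_j}e_iF(L_j)K_{x_i},\qquad J_2=\frac1m\sum_jd_{T+1,j}.$$
Put $\Delta_j=L_j-L_D$, so that $\sum_j\Delta_j=0$. Averaging (7) at $z=-\lambda$ gives
$$\frac1m\sum_jA_j^{-1}\preceq A^{-1}+\lambda^{-1}A^{-1}VA^{-1}\preceq bA_0^{-1},\qquad b:=\mathcal B\,(1+\alpha/\lambda).\tag{18}$$

Since $xF(x)^2\le2/(x+\lambda)$,
$$\frac1{N^2}\sum_j\sum_{i\in D_j}\|F(L_j)K_{x_i}\|^2\le\frac2{Nm}\sum_j\operatorname{Tr}(LA_j^{-1})\le\frac{2b\,\mathcal N(\lambda)}N .$$
Given the inputs and the split, (8) holds with $e_i$ in place of $\xi_i$, by the same proof. This bounds $J_1$. For $J_2$ we use (18) and the Cauchy–Schwarz inequality. On one likely event we obtain
$$\|J_1\|\lesssim\sqrt{\ell b}\,\lambda^r,\qquad\|J_2\|\le\sqrt b\,\Big(\frac1m\sum_j\|d_{T+1,j}\|_{(j)}^2\Big)^{1/2}.\tag{19}$$

**Proposition 3.** *(i) If $r\le1$, then $\|\bar\Phi f_\rho\|\le R(\lambda b)^r$.*

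*(ii) If $\mathcal B\lesssim1$, then for every decomposition $f_\rho=f'+f''$ in $\mathcal H_K$,*
$$\|\bar\Phi f_\rho\|\lesssim\lambda^r+\mathcal C+\alpha\|A_0^{-1/2}f'\|_K+\sqrt{\alpha\beta}\,\|A_0^{-1}f''\|_K .$$

**Proof.** (i) We have $0\preceq\bar\Phi\preceq1$, and $\bar\Phi\preceq\lambda bA_0^{-1}$ by (18). The Löwner–Heinz inequality gives $\bar\Phi\preceq\bar\Phi^{2r-1}\preceq(\lambda bA_0^{-1})^{2r-1}$. Hence
$$\|\bar\Phi f_\rho\|^2\le\|A_0^{1/2}\bar\Phi^{1/2}\|^2\langle f_\rho,\bar\Phi f_\rho\rangle_K\le(\lambda b)^{2r}R^2 .$$

(ii) Here $\|f\|\lesssim\|A^{1/2}f\|_K$ for all $f\in\mathcal H_K$. First,
$$\|\Phi(L)f_\rho\|\le R\sup_xx^re^{-\tau x}\lesssim\lambda^r.$$
Next, with $R_z=(z-L_D)^{-1}$, Cauchy's formula gives
$$\Phi(L_D)-\Phi(L)=\frac1{2\pi i}\int_\Gamma\Phi(z)R_z(L_D-L)(z-L)^{-1}dz .$$
By Lemma 1, $\|(\Phi(L_D)-\Phi(L))f_\rho\|\lesssim\|A^{-1/2}(L_D-L)\|\lesssim\mathcal C$.

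Finally, the first-order terms in (7) cancel on averaging, so
$$\bar\Phi-\Phi(L_D)=\frac1{2\pi i}\int_\Gamma\Phi(z)\,R_z\Big[\frac1m\sum_j\Delta_j(z-L_j)^{-1}\Delta_j\Big]R_z\,dz .$$
Use $\|(z-L_j)^{-1}\|\le5/\lambda$, the Cauchy–Schwarz inequality in $j$, and Lemma 1. This gives
$$\|A^{1/2}(\bar\Phi-\Phi(L_D))f_\rho\|_K\lesssim\sup_{z\in\Gamma}\|V^{1/2}R_{\bar z}A^{1/2}\|\,\|V^{1/2}R_zf_\rho\|_K .$$
The first factor is at most $5\sqrt\alpha$. The second is at most
$$5\sqrt\alpha\,\|A^{-1/2}f'\|_K+5\sqrt\beta\,\|A^{-1}f''\|_K.$$
Since $\mathcal B\lesssim1$, we may replace $A$ by $A_0$ in these two norms. □

### 4.5. Lower Bounds for Arbitrary Splits

We first reduce noiseless problems to the linear term $\bar\Phi f_\rho$.

**Lemma 4.** *If $y=f_\rho(x)$ and $\|f_\rho\|_K\le1\le\sigma$, then for every split*
$$\|\bar f_{T+1,D}-f_\rho+\bar\Phi f_\rho\|\le\|f_\rho\|_K^3\,\sigma^{-2}.$$

**Proof.** On one machine let $v_t=S(f_t-f_\rho)$. Expanding the square gives
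$$\|f_{t+1}-f_\rho\|_K^2\le\|f_t-f_\rho\|_K^2-\frac{\eta_t}n\sum_iG_iv_{t,i}^2 .$$
Thus $|v_{t,i}|\le\|f_\rho\|_K$, so $G_i\ge1/2$ and $\sum_t\eta_t\|v_t\|_n^2\le2\|f_\rho\|_K^2$. Also
$$f_{T+1}-f_\rho+\Phi(L_j)f_\rho=\sum_t\eta_t\Phi_{t+1}^T(L_j)S^*\chi(v_t).$$
By (13), $\|S^*\chi(v_t)\|_K\le\|f_\rho\|_K\|v_t\|_n^2/(2\sigma^2)$. Sum over $t$ and average over $j$. □

Both examples below contain atoms $1,\dots,k$, each of mass $\mu$. Let $\rho_j$ be the empirical input measure of $D_j$, and let $O_j$ be the set of these atoms missing from $D_j$. An atom that is present has $\rho_j$-mass at least $1/n$, and $\mathbb E\frac1m\sum_j\rho_j=\rho_{\mathcal X}$. So for every split,
$$\mathbb E\,\frac1m\sum_j|O_j|\ge k(1-n\mu).\tag{20}$$
Since $x/(x+t)\le(x/t)^s$, condition (3) holds whenever $\operatorname{Tr}L^s\le3$.

**Proposition 4.** *Let $1\le k\le n^s$ be an integer. There are $(K,\rho_{\mathcal X})$ satisfying (3) and $f=L^rh$, with $\|h\|\le1$ and $\|f\|_K\le1$, such that every split satisfies*
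$$\mathbb E\|\bar\Phi f\|\ge\tfrac18\,4^{-r}k^{r-1}n^{-r}.$$

**Proof.** Take $\mathcal X=\{0,1,\dots,k\}$ and $\mu=1/(2n)$, with the remaining mass at $0$. Let $K(x,x')=\frac12(1+\mathbf 1_{x=x'})$ for $x,x'\ge1$, and $K=0$ otherwise.

The function $\varphi=\mathbf 1_{\{1,\dots,k\}}$ is an eigenfunction of $L$ with eigenvalue $\mu_1=\mu(k+1)/2$, and $\|\varphi\|_K^2=2k/(k+1)\le2$. The other nonzero eigenvalues equal $\mu/2$, so $\operatorname{Tr}L^s\le2$. Put $\hat\varphi=\varphi/\|\varphi\|_K$ and $f=\mu_1^{r-1/2}\hat\varphi$. Projecting onto $\varphi$ gives
$$\|\bar\Phi f\|\ge\mu_1^r\langle\hat\varphi,\bar\Phi\hat\varphi\rangle_K .$$

The operator $\Phi(L_j)$ dominates the projection onto $\ker L_j$, and this kernel contains $\mathbf 1_{O_j}$. Moreover,
$$\|\mathbf 1_{O_j}\|_K^2\le2|O_j|,\qquad\langle\varphi,\mathbf 1_{O_j}\rangle_K=\frac{2|O_j|}{k+1}.$$
Hence $\langle\hat\varphi,\Phi(L_j)\hat\varphi\rangle_K\ge|O_j|/(k+1)^2$. Now apply (20) and $\mu_1\ge k/(4n)$. □

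For $r>3/2$ we need an error in a direction other than that of the target. A split could try to cancel such an error through deliberate imbalance. The next construction prevents this.

**Proposition 5.** *Let $0<\mu\le\lambda$. There are $(K,\rho_{\mathcal X})$ satisfying (3), with $k\asymp\mu^{-s}$ atoms of mass $\mu$, and $f=L^rh$, with $\|h\|\le1$ and $\|f\|_K\le1$, such that every split satisfies*
$$\mathbb E\|\bar\Phi f\|\gtrsim(\mu^{1-s}+\lambda)^{-1/2}\;\mathbb E\,\frac1m\sum_j\Sigma_j,\qquad\Sigma_j=\sum_{l=1}^k\big(\mu-\rho_j(l)\big)_+^2 .$$

**Proof.** *Step 1: the example.* Let $q_0$ be a small absolute constant, fixed below. Set $k=\lfloor q_0\mu^{-s}/4\rfloor$ and $q=2k\mu+\lambda$. For large $N$ we have $k\ge1$, $q\le q_0$ and $q\asymp\mu^{1-s}+\lambda$.

Let $E=\{0,1,\dots,k\}$ and $\mathcal X=E\cup\{*\}$. Give mass $q-k\mu$ to $0$ and mass $1-q$ to $*$. Define
$$w=\mathbf 1_E-q,\qquad\psi_l=\mathbf 1_{\{l\}}-\frac\mu q\mathbf 1_E,$$
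$$K(x,x')=\frac14\Big(1+\frac\lambda qw(x)w(x')+\sum_{l=1}^k\psi_l(x)\psi_l(x')\Big).$$
Then $K(x,x)\le1$. The functions $\mathbf 1,w,\psi_1,\dots,\psi_k$ are linearly independent. They are therefore orthogonal in $\mathcal H_K$, with squared norms $4,\,4q/\lambda,\,4,\dots,4$.

In $L^2_{\rho_{\mathcal X}}$, the functions $\mathbf 1$ and $w$ are orthogonal to each other and to all $\psi_l$. Hence
$$L\mathbf 1=\tfrac14\mathbf 1,\qquad Lw=\mu_ww,\qquad\mu_w=\lambda(1-q)/4 .$$
Since $\int\psi_l\psi_{l'}\,d\rho_{\mathcal X}=\mu\mathbf 1_{l=l'}-\mu^2/q$, the other $k$ eigenvalues are at most $\mu/4$. So $\operatorname{Tr}L^s\le3$. Take $f=L^r\mathbf 1=4^{-r}\mathbf 1$.

*Step 2: an exact expansion.* Fix $j$, and put
$$\Delta=L_j-L,\qquad p_j=\rho_j(E),\qquad t_j=p_j-q=\langle w,\Delta\mathbf 1\rangle_K .$$
Square brackets will denote divided differences. By (7) and Cauchy's formula,
$$\langle w,\Phi(L_j)\mathbf 1\rangle_K+\omega t_j=\langle\Delta w,Q(L_j)\Delta\mathbf 1\rangle_K,\tag{21}$$
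where $\omega=-\Phi[\mu_w,\frac14]$ and $Q(x)=\Phi[\mu_w,x,\frac14]$. We claim that
$$\omega\ge2.9,\qquad\frac1{x+\lambda}\le Q(x)\le\frac C{x+\lambda}\quad(0\le x\le1),\tag{22}$$
with an absolute constant $C$.

The bound on $\omega$ follows from $\Phi(\mu_w)\ge1-\tau\mu_w\ge3/4$ and $\Phi(1/4)\le e^{-\tau/4}$. The upper bound on $Q$ follows from Lemma 1 and the contour formula for divided differences.

For the lower bound, note that $\Phi''\ge0\ge\Phi'''$ on $[0,1]$. For $x\ge\lambda$, convexity gives
$$\Phi[x,\tfrac14]\ge\Phi[\lambda,\tfrac14]\ge-\frac{e^{-1}}{1/4-\lambda}\ge-1.6 .$$
Thus $Q(x)=(\Phi[x,\frac14]+\omega)/(x-\mu_w)\ge1/x$. As $Q$ is nonincreasing, $Q(x)\ge1/\lambda$ for $x\le\lambda$. This proves (22).

*Step 3: two test functions.* Let $Y=\|A_j^{-1/2}\Delta\mathbf 1\|_K$. For every $g$, the Cauchy–Schwarz inequality gives
$$\Big(\int g\,d(\rho_j-\rho_{\mathcal X})\Big)^2\le Y^2\Big(\int g^2d\rho_j+\lambda\|g\|_K^2\Big).$$
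Taking $g=w$ yields
$$t_j^2\le(p_j+5q)Y^2.\tag{23}$$

Next take $g=\sum_lb_l\mathbf 1_{\{l\}}$ with $b_l=(\mu-\rho_j(l))_+$. Since $g=\sum_lb_l\psi_l+\frac\mu q(\sum_lb_l)(w+q)$,
$$\|g\|_K^2\le4\Sigma_j\Big(1+\frac{k\mu^2}{q\lambda}+k\mu^2\Big)\le12\Sigma_j .$$
Also $\int g^2d\rho_j\le\lambda\Sigma_j$ and $\int g\,d(\rho_j-\rho_{\mathcal X})=-\Sigma_j$. Therefore
$$Y^2\ge\Sigma_j/(13\lambda).\tag{24}$$

*Step 4: a bound for each machine.* We show that, whatever $D_j$ contains,
$$\langle w,\Phi(L_j)\mathbf 1\rangle_K+\frac{\sqrt q}\lambda\langle\mathbf 1,\Phi(L_j)\mathbf 1\rangle_K+\omega t_j\ge\frac{\Sigma_j}{26\lambda}.\tag{25}$$

Since $w=(1-q)\mathbf 1-\mathbf 1_{\{*\}}$, we have $\Delta w=(1-q)\Delta\mathbf 1+t_jK_*$. If $p_j<1$, then $L_j\succeq(1-p_j)K_*\otimes K_*$ gives $\|A_j^{-1/2}K_*\|_K^2\le(1-p_j)^{-1}$. By (22) and (23), the right side of (21) is at least
$$\Big(1-q-C\sqrt{\frac{p_j+5q}{1-p_j}}\Big)Y^2 .$$
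There is an absolute constant $\bar p\in(0,1)$ such that this is at least $Y^2/2$ whenever $p_j,q\le\bar p$. In that case (25) follows from (24) and $\Phi(L_j)\succeq0$.

Now suppose that $p_j>\bar p$. Completing the square and using $0\preceq\Phi(L_j)\preceq1$, we see that the first two terms of (25) sum to at least
$$-\frac\lambda{4\sqrt q}\|w\|_K^2=-\sqrt q .$$
The third term is at least $2(\bar p-q)$. Choose $q_0\le\bar p$ so small that $2(\bar p-q)-\sqrt q\ge q$ for all $q\le q_0$. Since $\Sigma_j\le k\mu^2\le q\lambda$, (25) holds in this case too.

*Step 5: averaging.* For every split, $\mathbb E\sum_jt_j=0$. For any $g$,
$$\langle w,g\rangle_K=\mu_w^{-1}\int wg\,d\rho_{\mathcal X}\le\frac{8\sqrt q}\lambda\|g\|,\qquad\langle\mathbf 1,g\rangle_K\le4\|g\|.$$
Average (25) over $j$ and take expectations. This gives
$$12\sqrt q\,\mathbb E\|\bar\Phi\mathbf 1\|\ge\frac1{26}\,\mathbb E\,\frac1m\sum_j\Sigma_j,$$
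which proves the proposition. □

### 4.6. Proofs

**Proof of Theorem 1.** By (12), the error is always $O(\lambda^{-1/2})$. We may therefore assume that $N$ is large and that
$$\ell^4(\lambda^r+\sigma^{-2})\le\lambda^{-1/2}.\tag{26}$$
The estimates (5), (6), (19) and Propositions 1 and 2 use ten likely events. They hold together with probability at least $1-\delta$.

On these events $b\lesssim\ell^4(1+(n\lambda)^{-1})$. Hence
$$\|J_1\|+\|J_2\|\lesssim\ell^4\big(1+(n\lambda)^{-1}\big)^{1/2}(\lambda^r+\sigma^{-2}).$$
If $n\ge1/\varepsilon$, the middle factor is bounded. Otherwise $(n\lambda)^{-1/2}\lambda^r\lesssim n^{-r}\lesssim\Psi(n)$. Note also that $\Psi(x)\le x^{-\min\{r,1\}}$ for $x\ge1$. So $J_1$ and $J_2$ obey both asserted bounds, and it remains to treat $\bar\Phi f_\rho$.

If $r\le1$, Proposition 3(i) gives $\|\bar\Phi f_\rho\|\lesssim\ell^4(\lambda^r+n^{-r})$ for both splits.

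Let $r>1$. By (26), $\ell^2\lambda^{2r-1}\le\lambda^{3r/2-5/4}\le1$. So $\mathcal B\lesssim1$, and Proposition 3(ii) applies. Its first two terms are $O(\ell\lambda^r)$. We bound the last two as follows.

- *Uniform split.* Take $f'=f_\rho$. The bound is $R\alpha\lesssim\ell^2(n^{-1}+\lambda^r)$.
- *Balanced split, $r\le3/2$.* Put $\nu=\tilde n^{s-1}$ and $f''=P_\nu f_\rho$. Then $\|A_0^{-1/2}f'\|_K\le R\nu^{r-1}$ and $\|A_0^{-1}f''\|_K\le R\nu^{r-3/2}$. Since $\sqrt{\alpha\beta}\lesssim\ell^2\sqrt\nu/\tilde n$, the bound is $C\ell^2\nu^{r-1}/\tilde n=C\ell^2\Psi(\tilde n)$.
- *Balanced split, $r>3/2$.* Take $f''=f_\rho$, so that $\|A_0^{-1}f''\|_K\le R$. Using also $\alpha\le\beta/\lambda$, we get
$$\sqrt{\alpha\beta}\lesssim\ell^2\min\{\tilde n^{-(3-s)/2},\ \tilde n^{s-2}\lambda^{-1/2}\}\asymp\ell^2\Psi(\tilde n).$$

Finally, $\Psi(\tilde n)\le\Psi(n)+\lambda^r$. The theorem follows from (17). □

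**Proof of Theorem 2.** Let $c_0\le\min\{M,R,1\}/10$ be a sufficiently small positive constant.

*The term $\varepsilon^r$.* Take a one-point space with $K\equiv\lambda/2$ and $y\equiv c_0(\lambda/2)^r$. Step $t$ multiplies the error by at least $1-\eta_t\lambda/2$. The product of these factors is at least $1/2$. So $\mathcal E\gtrsim\lambda^r$.

*The term $\sigma^{-2}$.* If $n\le2$, use Proposition 4 with $k=1$ and $y=c_0f(x)$. Lemma 4 gives $\mathcal E\ge8^{-r-1}c_0-c_0^3\gtrsim1$.

If $n\ge3$, take a one-point space with $K\equiv1$. Let $y=2c_0$ with probability $1/3$ and $y=-c_0$ otherwise, so that $f_\rho=0$. The rule does not see the outputs, so each machine holds $n$ independent copies of $y$.

The iterates stay in $[-c_0,2c_0]$, and $\phi_\sigma''\in[\frac12,1]$ on $[-3c_0,3c_0]$. Hence $f_{T+1,D_j}$ is within $e^{-\tau/2}$ of the unique root $\vartheta\in[-c_0,2c_0]$ of $\sum_i\phi'_\sigma(\vartheta-y_i)=0$. With $\bar y$ the local mean, this equation reads
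$$\vartheta-\bar y=\frac1n\sum_i\chi(\vartheta-y_i).$$
It gives first $\vartheta-\bar y=O(c_0^3\sigma^{-2})$. Then $\chi(u)=u^3/(2\sigma^2)+O(|u|^5\sigma^{-4})$ gives
$$\vartheta-\bar y=-\frac1{2\sigma^2n}\sum_i(y_i-\bar y)^3+O(c_0^5\sigma^{-4}),$$
with absolute constants. Since $\mathbb Ey^3=2c_0^3$,
$$\mathbb E\vartheta=-\frac{(n-1)(n-2)}{n^2}\,c_0^3\sigma^{-2}+O(c_0^5\sigma^{-4}).$$
For small $c_0$ it follows that $\sigma^{-2}\lesssim\mathcal E+e^{-\tau/2}\lesssim\mathcal E$.

*The term $\Psi(n)$.* For $f$ as in Proposition 4 or 5, take $y=c_0f(x)$. Lemma 4 and the previous step give
$$\mathbb E\|\bar\Phi f\|\lesssim\mathcal E+\sigma^{-2}\lesssim\mathcal E .$$
Proposition 4 with $k=1$ and with $k=\lfloor n^s\rfloor$ gives $\mathcal E\gtrsim n^{-r}$ and $\mathcal E\gtrsim n^{-(r+s-rs)}$.

If $n\ge1/\varepsilon$, use Proposition 5 with $\mu=\min\{\lambda,1/(2n)\}\asymp1/n$. By (20), $\mathbb E\frac1m\sum_j\Sigma_j\ge k\mu^2/2\asymp n^{s-2}$. Hence
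$$\mathcal E\gtrsim n^{s-2}(n^{s-1}+\varepsilon)^{-1/2}.$$
This proves (a).

For (b), use Proposition 5 with $\mu=\lambda$. Under the uniform split, $n\rho_j(l)$ is binomial with mean $n\lambda\gtrsim1$. So $X=\lambda-\rho_j(l)$ is centered, with $\mathbb EX^2\asymp\lambda/n$ and $\mathbb EX^4\lesssim(\lambda/n)^2$. Hölder's inequality gives
$$\mathbb EX_+^2\ge\tfrac14(\mathbb E|X|)^2\ge\frac{(\mathbb EX^2)^3}{4\,\mathbb EX^4}\gtrsim\frac\lambda n .$$
Thus $\mathbb E\Sigma_j\gtrsim\lambda^{1-s}/n$, and (b) follows. □

**Proof of Corollaries 1 and 2.** Integrating the tail bound of Theorem 1 gives the same bound in expectation, without the logarithmic factor. With Theorem 2(a), this proves Corollary 1.

From the definitions, $a\ge1$, and $\Psi(n)=O(\varepsilon^r)$ if and only if $n\gtrsim\varepsilon^{-a}$. This is the first condition in (4). Sufficiency in Corollary 2 now follows from Theorem 1 with any $\kappa\in(\frac14,\frac r2)$.

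Necessity follows from Theorem 2(a). In its exceptional case, $r>3/2$ and $n<1/\varepsilon$, the error is at least $c\,\varepsilon^{r-s(r-1)}$, which is not $O(\varepsilon^r)$.

The almost sure statement follows from Theorem 1 with $\delta=N^{-2}$ and the Borel–Cantelli lemma. □
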